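\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,natbib,parskip}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\begin{document}
\title{Convergence of Pattern Alternating Imputation\\ in ``Large P, Small N'' Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MissPA algorithm of St\"adler, Stekhoven and B\"uhlmann completes a data
matrix by cycling through its missingness patterns and fitting one regression
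for each. Their convergence theorem assumes compactness, describes limit points
only, and excludes the Lasso penalty which is needed when there are more
variables than samples. We address all three restrictions. Without penalty, one
positive definite limit point forces the whole sequence to converge.

Our main result covers the penalized algorithm, MissPALasso. Started from zero
imputation and run along a decreasing sequence of penalties, it converges
geometrically to a locally unique stationary state, at a rate independent of $n$
and $p$, provided that few values are missing relative to the sparsity of the
regressions. For a well-conditioned Gaussian graphical model of degree $d$ it
suffices that the missing rate is at most $c/d$ and $n\ge Cd\log^{3/2}(np)$, and
the limit has covariance error of order $\sqrt{\log(np)/n}$. We also show that
MissPALasso in general optimizes no objective function, and that it can diverge
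on Gaussian data if too many values are missing.
\end{abstract}

\section{Introduction and Motivation}
In a typical gene expression study, thousands of variables are recorded on a few
dozen samples and a small share of the entries is lost. Almost every row is then
incomplete, each in its own way. For such data \cite{ssb} introduced two
imputation methods. \emph{MissPA} visits the missingness patterns in turn,
regresses the missing on the observed variables, and re-imputes the rows of the
current pattern. \emph{MissPALasso} is the version for $p\gg n$. It replaces each
regression by a single coordinate descent sweep for the Lasso, and it keeps only
an exponentially weighted average of the sufficient statistics.

The main theorem of that paper (Theorem~5.1 of the arXiv version) says that, if a
certain level set is compact, every limit point of MissPA is a stationary point
of the observed log-likelihood. Its proof rests on a monotone sequence of lower
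bounds for the likelihood. The theorem does not apply to MissPALasso, which the
authors regard as a heuristic, and they leave open what objective function it
optimizes.

Later work has treated several neighboring questions. For the incremental EM of
\cite{neal}, the limit point theory of \cite{gam} has been complemented by
non-asymptotic bounds on approximate stationarity \citep{karimi,fort}, and the
\L{}ojasiewicz inequality gives convergence of the iterates for many descent
methods \citep{absil,attouch,xuyin}. All these results need an objective
function. \cite{bwy}, \cite{wang} and \cite{yi} show that EM and its sparse
variants, suitably initialized, reach a ball around the true parameter whose
radius is the statistical error. This does not imply that the iterates converge.
Stochastic imputation schemes are studied by \cite{liu} and \cite{liang}, while
\cite{resheff} modify iterated regression imputation so that it has an objective.
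In the model closest to ours, \cite{chandra} impute Gaussian data with a sparse
inverse covariance matrix. Their method is not iterative and takes the graph as
known. Finally, for complete data, \cite{xiao} and \cite{zhao} prove geometric
convergence of pathwise Lasso solvers by keeping all iterates sparse, an idea
which we use as well. We know of no convergence result for MissPALasso.

Here we extend the convergence theorem to the penalized algorithm, including its
single sweeps, its forgetting factor and its reuse of the same data in every
cycle (Theorems~\ref{thm:main} and~\ref{thm:gauss}). The original argument cannot
be adapted, because MissPALasso has periodic orbits and hence no objective
function. Instead we show that the iterates stay in a region where the
regressions are sparse and depend stably on the imputations. We also strengthen
the unpenalized theorem to convergence of the whole sequence without compactness
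(Theorem~\ref{thm:pa}). That part follows the established \L{}ojasiewicz method.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:alg} describes the
algorithms. Section~\ref{sec:examples} gives two examples of non-convergence. The
convergence theorems are stated in Section~\ref{sec:theory} and proved in the
Appendix.

\section{Setup}\label{sec:setup}
The data are $x_1,\ldots,x_n\in\R^p$, with some entries missing, and the working
model is $\calN(0,\Sigma)$. We write $\mx{A}$ for the largest absolute entry of a
matrix, $|A|$ for the matrix of absolute values and $e_j$ for the $j$th unit
vector.

\paragraph{Groups of Rows and Their Statistics}
The rows are partitioned into groups $\calI_1,\ldots,\calI_s$ of sizes
$n_k=\pi_kn$. All rows of group $k$ have the same observed variables $o_k$ and
missing variables $m_k$. In \cite{ssb} the groups are the distinct patterns. We
also allow groups to share a pattern, and complete rows, if there are any, are
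placed in groups with $m_k=\emptyset$.

A set of coefficients for group $k$ is a family $B=(\beta_j)_{j\in m_k}$ of
vectors in $\R^p$ supported on $o_k$. It completes row $i\in\calI_k$ to a vector
$\hat x_i$ with $\hat x_{ij}=\beta_j^\top x_i$ for $j\in m_k$. Let $R$ be the
$p\times p$ matrix whose $j$th column is $e_j-\beta_j$ for $j\in m_k$ and zero
otherwise. For positive semidefinite $G$, define the completed statistic
\begin{equation}\label{eq:stat}
S_k(B,G)=\sum_{i\in\calI_k}\hat x_i\hat x_i^\top+n_kR^\top GR .
\end{equation}
This matrix is positive semidefinite. Zero imputation gives $S_k(0,0)$.

\paragraph{Observed Log-Likelihood}
For $\Sigma\succ0$, let $B_k(\Sigma)$ consist of the rows of
$\Sigma_{m_k,o_k}\Sigma_{o_k,o_k}^{-1}$. Then
$S_k(\Sigma):=S_k(B_k(\Sigma),\Sigma)$ is the conditional expectation of
$\sum_{i\in\calI_k}x_ix_i^\top$ under $\calN(0,\Sigma)$ given the observed
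entries. The observed log-likelihood $\ell(\Sigma)$ is real analytic, and by
Fisher's identity
\begin{equation}\label{eq:score}
\nabla\ell(\Sigma)=\tfrac12\Sigma^{-1}\Big(\sum_kS_k(\Sigma)-n\Sigma\Big)\Sigma^{-1}.
\end{equation}

\section{Pattern Alternating Algorithms with and without $\ell_1$-Penalty}\label{sec:alg}
\subsection{The Algorithms}
For $j\in m_k$ and $\beta$ supported on $o_k$, consider the Lasso criterion
\[
f_j(\beta;G,\lambda)=\tfrac12(e_j-\beta)^\top G(e_j-\beta)+\lambda\|\beta\|_1 .
\]
A \emph{sweep} minimizes $f_j$ over each coordinate $a\in o_k$ once, in
increasing order. For $\lambda>0$ and $G\succeq0$ each of these problems has a
unique solution, given by soft-thresholding and equal to zero if $G_{aa}=0$. The
result of a sweep is continuous in $(\beta,G)$. We treat three bookkeeping rules,
R1, R2 and R3, together.

\begin{center}
\begin{tabular}{lp{13.5cm}}
\hline
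\multicolumn{2}{l}{\textbf{Algorithm 1: Penalized pattern alternating scheme}}\\
\hline
(1)& Set $B_k=0$ and $\calT^k=S_k(0,0)$ for all $k$, and $\calT=\sum_k\calT^k$.\\
(2)& In cycle $r=1,2,\ldots$, visit the groups $k=1,\ldots,s$:\\
&\quad\textbf{Working matrix:} $G=(\calT-\calT^k)/(n-n_k)$ under R1, and
$G=\calT/n$ otherwise.\\
&\quad\textbf{M-Step:} For each $j\in m_k$, update $\beta_{kj}$ by one sweep over
$f_j(\,\cdot\,;G,\lambda_r)$.\\
&\quad\textbf{Partial E-Step:} Compute $Q=S_k(B_k,G)$.\\
&\qquad Under R1 and R2, set $\calT\leftarrow\calT-\calT^k+Q$ and $\calT^k\leftarrow Q$.\\
&\qquad Under R3, set $\calT\leftarrow(1-\pi_k)\calT+Q$.\\
\hline
\end{tabular}
\end{center}

We write $G_k^r$ for the working matrix and $B_k^r=(\beta_{kj}^r)_j$ for the
updated coefficients at the visit to group $k$ in cycle $r$.

Under R3 this is MissPALasso; the tuning parameter of \cite{ssb} is $n\lambda$ in
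our scaling. Under R1, with exact least squares in place of the sweep, it is
MissPA. Rule R2 corresponds to their M-Step2, which is an incremental EM. When R1
is used with a penalty we assume $n_k\le n/2$ for all $k$.

\subsection{Stationary States}
Put $w_{kl}=1\{l\ne k\}/(1-\pi_k)$ under R1 and $w_{kl}=1$ under R2. Under R3,
let $\gamma=\prod_l(1-\pi_l)\le1/e$, and let $(1-\gamma)w_{kl}$ be the product of
the factors $1-\pi_{l'}$ over the groups $l'$ visited strictly between a visit to
$l$ and the next visit to $k$. With this choice, for any matrices $Q^l$, the
averages $\bar Q_k=n^{-1}\sum_lw_{kl}Q^l$ are the unique solution of
\begin{equation}\label{eq:periodic}
\bar Q_{k+1}=(1-\pi_k)\bar Q_k+Q^k/n,\qquad \bar Q_{s+1}=\bar Q_1 .
\end{equation}
Under all three rules, $0\le w_{kl}\le2$ and $\sum_lw_{kl}\pi_l=1$.

A \emph{stationary state} for the penalty $\lambda$ is a family
$(\bar B_k,\bar G_k)_{k\le s}$ with $\bar G_k\succeq0$ and
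\begin{equation}\label{eq:stationary}
\bar\beta_{kj}\in\mathop{\arg\min}_\beta f_j(\beta;\bar G_k,\lambda),\qquad
\bar G_k=\frac1n\sum_lw_{kl}S_l(\bar B_l,\bar G_l).
\end{equation}
Such a state is reproduced by every cycle. For $\lambda=0$ and rule R2, the
positive definite solutions of (\ref{eq:stationary}) are exactly the stationary
points of $\ell$, by (\ref{eq:score}).

\section{Two Examples of Non-Convergence}\label{sec:examples}
The examples in this section show what kind of theorem is possible. Both concern
MissPALasso with the constant penalty $\lambda=1$ and one group per pattern. We
write $H$ for the upper left $2\times2$ block of $G$, and
$t=(G_{13},G_{23})^\top$.

\subsection{A Periodic Orbit}
\begin{prop}\label{prop:cycle}
There is a data matrix with $p=4$ on which MissPALasso has an orbit of period
two. Hence no function of $(\calT,B_1,\ldots,B_s)$ is strictly improved by every
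cycle which changes these variables.
\end{prop}

\begin{proof}
Take four groups with missing sets $\{3\},\{4\},\{3,4\},\emptyset$ and sizes
$4,4,4,n-12$, where $n=N^2$ is large. Put $a=1-4/n$ and $b=12/n$. Let $nW_k$ be
the Gram matrix of columns 1 and 2 in group $k$, which we may choose freely.
Where column 3 or 4 is observed, let it be orthogonal within the group to the
other observed columns. If the coefficients involving variable 4 and the
off-diagonal entries in row 4 of $G$ start at zero, they stay zero. A visit to
group $k$ then acts by
\[
H\leftarrow(1-\pi_k)H+W_k,\qquad t\leftarrow(1-\pi_k)t+1\{3\in m_k\}W_k\beta ,
\]
where $\beta\in\R^2$ is the regression of variable 3. If $H$ is diagonal, a sweep
returns $\beta=H^{-1}\mathrm{Soft}(t,1)$, with $\mathrm{Soft}$ the
soft-thresholding operator.

Start from $H=I$ and $t=t_0=(2,2)^\top$, so that $\beta=(1,1)^\top$. Let
$W_1=N(1,-11)^\top(1,-11)$ and $W_2=aN(1,11)^\top(1,11)$. After two visits we have
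\[
H'=a^2I+aN\,\mathrm{diag}(2,242),\qquad t'=a^2t_0+aN(-10,110)^\top .
\]
The next sweep returns a vector $\beta'$ which tends to $(-5,5/11)^\top$ as
$N\to\infty$. Put
\[
v=-t_0-abt',\qquad bW_3=vv^\top/(v^\top\beta'),\qquad W_4=I-abH'-bW_3 .
\]
As $N\to\infty$ we have $abH'\to0$, $v\to-t_0$ and $v^\top\beta'\to100/11$, so the
operator norm of $bW_3$ tends to $0.88$. Thus $W_3,W_4\succeq0$ for large $N$. By
construction one cycle maps $(I,t_0)$ to $(I,-t_0)$. The recursion is odd in $t$,
so the next cycle maps it back.

The remaining entries $G_{33}$ and $G_{44}$ undergo the same affine contraction in
every cycle. Starting them at values for which $G\succeq0$ and passing to the
limit gives a positive semidefinite orbit of exact period two.
\end{proof}

\subsection{Divergence under the Gaussian Model}
\begin{prop}\label{prop:diverge}
There are a distribution $\calN(0,\Sigma)$ on $\R^3$ and a mechanism which deletes
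values completely at random, and leaves a row complete with positive probability,
such that the following holds with probability tending to one as $n\to\infty$.
Started at the true parameters, MissPALasso produces imputations which grow
exponentially. Moreover, it has no stationary state with
$\max_k\mx{\bar G_k-\Sigma}\le1/2$.
\end{prop}

\begin{proof}
For a small fixed $\mu>0$ let $\Sigma_{11}=\Sigma_{22}=1$, $\Sigma_{12}=\mu$,
$\Sigma_{13}=\Sigma_{23}=\mu^{-2}$ and $\Sigma_{33}=3\mu^{-4}$. The observed sets,
in the order visited, are $\{1\},\{2\},\{1,2\}$, each with probability
$(1-\mu^2)/3$, and $\{1,2,3\}$. We work on the event that all group frequencies
and observed within-group second moments have relative error at most $\mu^2$.

Write $g=G_{12}$. As long as $|g|\le1$, variables 1 and 2 are imputed by zero.
Then $H$ follows an affine recursion of its own, which preserves the bounds
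$|G_{11}-1|,|G_{22}-1|\le\mu^2$ and $0\le g\le2\mu$. Suppose that these hold at
the start of a cycle, that $\|t\|_1\ge\mu^{-2}$, and that the stored coefficients
of group 3 equal $t+O(\mu\|t\|_1)$. Up to errors $O(\mu^2\|t\|_1)$ in $t$, which
include the thresholding, and $O(\mu^3)$ in $g$, formula (\ref{eq:stat}) gives
\begin{align*}
\text{group 1:}&\quad t_2\leftarrow t_2-gt_1/3,&&g\leftarrow2g/3,\\
\text{group 2:}&\quad t_1\leftarrow t_1-gt_2/3,&&g\leftarrow2g/3,\\
\text{group 3:}&\quad t\leftarrow t+(\mu-g)(t_2,t_1)^\top/3,&&g\leftarrow2g/3+\mu/3,
\end{align*}
and group 4 has no effect. The sweep in group 3 returns $t-g(t_2,t_1)^\top$ to the
same accuracy, which restores the assumption on the stored coefficients. A full
cycle therefore gives, with the same errors,
\[
t_1\leftarrow t_1+\Big(\frac\mu3-\frac{10g}{27}\Big)t_2,\qquad
t_2\leftarrow t_2+\Big(\frac\mu3-\frac{13g}{27}\Big)t_1,\qquad
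g\leftarrow\frac{8g}{27}+\frac\mu3 .
\]
If $g\le\mu/2$, both brackets are at least $5\mu/54$. So for small $\mu$ a cycle
preserves the conditions $g\le\mu/2$ and $t\ge0$, and multiplies $\|t\|_1$ by at
least $1+\mu/20$. From the true parameters these conditions are reached after
three cycles.

In a stationary state within $1/2$ of $\Sigma$ we have $|g|\le1$ at all visits, so
$H$ is the periodic solution of its recursion and $g=9\mu/19+O(\mu^3)$ at the start
of a cycle. All the conditions above then hold. Thus $\|t\|_1$ grows, which
contradicts stationarity.
\end{proof}

\section{Theory}\label{sec:theory}
Without a penalty there is a monotone quantity, and convergence needs no model for
the data. With a penalty, Section~\ref{sec:examples} shows that there is no such
quantity and that some condition on the data is necessary. We treat the two cases
in turn.

\subsection{Convergence of MissPA without Compactness}
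We call MissPA \emph{well defined} if $G\succ0$ at every visit to a group with
missing values. This just says that every M-Step has a unique maximizer. Number
the visits $t=1,2,\ldots$, and let $\Sigma_t$ be the value of $\calT/n$ after visit
$t$. These are the iterates studied by \cite{ssb}; see Appendix~\ref{app:pa}.

Their compactness assumption concerns a level set of a function of $s$ covariance
matrices. For $s\ge2$ this function depends on the first matrix only through the
conditional law of $m_1$ given $o_1$. Read literally, the level set is therefore
unbounded whenever $o_1\neq\emptyset$. The purpose of the assumption is to confine
the iterates to a compact set of positive definite matrices, and much less is
needed.

\begin{theorem}\label{thm:pa}
Suppose that MissPA, started from any positive semidefinite statistics, is well
defined and that $(\Sigma_t)$ has a positive definite limit point $\bar\Sigma$.
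Then $\bar\Sigma$ is a stationary point of $\ell$,
$\sum_t\|\Sigma_{t+1}-\Sigma_t\|<\infty$, and
$\|\Sigma_t-\bar\Sigma\|=O(t^{-\sigma})$ for some $\sigma>0$. The convergence is
geometric if the Hessian of $\ell$ at $\bar\Sigma$ is nonsingular. For the start
from zero imputation, both hypotheses hold whenever the complete rows span $\R^p$.
\end{theorem}

\subsection{Convergence of MissPALasso in High Dimensions}
\paragraph{Oracle Imputation and Noise Level}
Fix a reference matrix $\Sigma\succ0$. In applications it is the true covariance,
but for now the data and the missingness are arbitrary. Let $B_k^*=B_k(\Sigma)$,
let $x_i^*$ be the rows completed with these coefficients, and let
$d_{kj}=1+\|\beta^*_{kj}\|_0$. We assume that, for some $M\ge1$,
\begin{equation}\label{eq:cond}
\Sigma\succeq I/M,\qquad\max_a\sum_b|\Sigma_{ab}|\le M,\qquad
\max_{k,j}\|\beta_{kj}^*\|_1\le M .
\end{equation}
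The \emph{noise level} is the error which the working matrices would have under
oracle imputation:
\[
\varepsilon=\max_k\Big\|\frac1n\sum_lw_{kl}S_l(\Sigma)-\Sigma\Big\|_{\max}.
\]

\paragraph{Weights and Missingness Load}
An error in a coefficient vector passes to an imputed value through the observed
entries of that row. Bounding these entries by their maximum would cost a factor
$\sqrt{\log p}$ for Gaussian data, and would force the missing rate to zero as $p$
grows. We avoid this with weights that are large on variables which are only
remotely correlated with the relevant ones. For $j\in m_k$, let $\chi$ be the
indicator vector of the support of $e_j-\beta_{kj}^*$, and define coordinatewise
\begin{equation}\label{eq:weights}
u=\min\Big\{1,\ \frac1p+\sum_{h\ge0}(2M)^{-h}|\Sigma|^h\chi\Big\},\qquad
\omega=u^{-\alpha},\qquad\alpha=(3M)^{-6}.
\end{equation}
These weights depend on $(k,j)$ and appear only in the analysis. The series is the
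device of \cite{rubio}, and conjugating a matrix by slowly varying weights goes
back to \cite{combes}. For $i\in\calI_k$ put
\[
\xi_{ij}=d_{kj}+\sum_{a\in o_k}(|x_{ia}|-\omega_a)_+^2\quad(j\in m_k),\qquad
\xi_{ij}=0\quad(j\in o_k),
\]
and define the \emph{missingness load}
\[
\calL=\max_{j,j'}\frac1n\sum_{i=1}^n\xi_{ij}\,(1+|x_{ij'}^*|).
\]
For example, if the observed entries lie in $[-1,1]$, each column has at most
$\rho n$ missing values and all $d_{kj}\le d$, then $\calL\le(1+M)\rho d$.

\paragraph{Progress of an Inexact Sweep}
The working matrix changes from one sweep to the next. We regard each sweep as an
inexact sweep for a fixed function and apply the following proposition. Its proof
combines sufficient decrease with an error bound, as is usual for coordinate
descent \citep{luo}.

\begin{prop}\label{prop:sweep}
Let $A\succeq I/M$ be symmetric with absolute row sums at most $M$. Let
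$\Phi(v)=\frac12v^\top Av+\sum_ah_a(v_a)$ with convex $h_a:\R\to\R$. Given $v$ and
$v^+$, let $v^{(a)}$ agree with $v^+$ in the coordinates up to $a$ and with $v$ in
the others. If $0\in(Av^{(a)})_a+\partial h_a(v_a^+)+g_a$ for all $a$, then
\[
\Phi(v^+)\le(1-\kappa)\Phi(v)+\kappa\Phi(0)+\calE,\qquad
\kappa=\frac1{1+M^4},\quad\calE=\sum_a|g_a|(|v_a|+|v_a^+|).
\]
\end{prop}

\begin{proof}
Strong convexity in coordinate $a$ gives
$\Phi(v^{(a-1)})-\Phi(v^{(a)})\ge(v_a-v_a^+)^2/(2M)-g_a(v_a-v_a^+)$. Summing over
$a$,
\[
\|v^+-v\|_2^2\le2M\big(\Phi(v)-\Phi(v^+)+\calE\big).
\]
The strictly upper triangular part $U$ of $A$ has absolute row and column sums at
most $M$, hence operator norm at most $M$. The vector $U(v^+-v)-g$ is a subgradient
of $\Phi$ at $v^+$. Therefore
\[
\Phi(v^+)-\Phi(0)\le M\|v^+-v\|_2\|v^+\|_2-\frac{\|v^+\|_2^2}{2M}+\calE
\le\frac{M^3}2\|v^+-v\|_2^2+\calE .
\]
Insert the first bound and divide by $1+M^4$.
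\end{proof}

\paragraph{Convergence to a Stationary State}
\cite{ssb} recommend running MissPALasso with warm starts over a decreasing grid
of penalties. Our main result shows that this procedure converges. It holds for
all $n$ and $p$, and requires neither an irrepresentable condition nor a lower
bound on the nonzero coefficients.

\begin{theorem}\label{thm:main}
There are constants $\theta\in(0,1)$, $\eta\in(0,1/4]$ and $c_0,C_0>0$, depending
only on $M$, with the following property. Assume (\ref{eq:cond}) and
$\calL\le c_0$, and let $\lambda>0$ satisfy $\lambda\ge C_0\varepsilon$. Then,
under each of the rules R1, R2 and R3:
\begin{enumerate}
\item[(i)] There is exactly one stationary state with
$\max_k\mx{\bar G_k-\Sigma}\le\eta\lambda$. Its coefficients and imputed values
satisfy
\[
\|\bar\beta_{kj}-\beta_{kj}^*\|_2\le C_0\sqrt{d_{kj}}\,\lambda,\qquad
|\bar x_{ij}-x_{ij}^*|\le C_0\xi_{ij}\lambda .
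\]
\item[(ii)] Run Algorithm~1 with any penalties such that $\lambda_1\ge C_0$,
$\theta\lambda_r\le\lambda_{r+1}\le\lambda_r$, and $\lambda_r=\lambda$ for
$r\ge r_0$. Then $\|\beta_{kj}^r\|_0\le C_0d_{kj}$ for all $r$, and for $r\ge r_0$
\[
\mx{G_k^r-\bar G_k}\le C_0\lambda\,\theta^{r-r_0},\qquad
\|\beta_{kj}^r-\bar\beta_{kj}\|_2\le C_0\sqrt{d_{kj}}\,\lambda\,\theta^{r-r_0}.
\]
\end{enumerate}
\end{theorem}

In particular, the limit does not depend on the grid. One cycle per grid point is
enough, so $\lambda$ can be reached in $O(1+\log(\lambda_1/\lambda))$ cycles.

\paragraph{Gaussian Graphical Models}
It remains to verify the hypotheses for random data. Let $m(i)$ be the missing set
of row $i$, and let the pairs $(x_i,m(i))$ be i.i.d.\ with
$x_i\sim\calN(0,\Sigma)$. We say that the \emph{missing rate is at most $\rho$} if
\begin{equation}\label{eq:rate}
\mathrm P\big(A\subset m(i)\mid x_i\big)\le\rho^{|A|}\qquad
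\text{for all }A\subset\{1,\ldots,p\}.
\end{equation}
This covers independent deletion with probabilities at most $\rho$, and it allows
the deletions to depend on each other and on the data.

\begin{theorem}\label{thm:gauss}
Suppose that (\ref{eq:cond}) holds for all possible patterns, that each row of
$\Sigma^{-1}$ has at most $d\ge1$ nonzero off-diagonal entries, and that the
missing rate is at most $\rho$. Assume one of the following:
\begin{enumerate}
\item[(a)] values are missing completely at random, and the groups and their order
are determined by $m(1),\ldots,m(n)$;
\item[(b)] values are missing at random, and $\calI_k=\{k\}$ for $k=1,\ldots,n$.
\end{enumerate}
There are $c,C>0$, depending only on $M$, such that if
\[
\rho\le c/d\qquad\text{and}\qquad n\ge Cd\log^{3/2}(np),\quad n\ge3,
\]
then with probability at least $1-1/(np)$ the conclusions of
Theorem~\ref{thm:main} hold for all $\lambda\ge C\sqrt{\log(np)/n}$.
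\end{theorem}

For bounded $d$, a constant fraction of the entries may thus be missing while $p$
grows like $\exp(c'n^{2/3})$. At the smallest admissible $\lambda$, the errors of
$\bar G_k$ and $\bar\beta_{kj}$ are $O(\sqrt{\log(np)/n})$ and
$O(\sqrt{d_{kj}\log(np)/n})$. For $p\ge n$ these are the usual rates with complete
data. Simulation models 1, 2 and 4 of \cite{ssb} satisfy the assumptions on
$\Sigma$ with $M=19$ and $d=2$, for every $p$.

\section{Discussion and Extensions}
We have extended the convergence theorem for pattern alternating imputation from
limit points to the whole sequence, and from least squares to the penalized
algorithm used when $p\gg n$. Proposition~\ref{prop:cycle} answers the question of
an objective function in the negative. What MissPALasso computes, under the
conditions of Theorem~\ref{thm:main}, is the locally unique solution of
(\ref{eq:stationary}). The proof is unchanged if several sweeps are made at each
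visit.

The penalized theory has two limitations. First, its constants are conservative,
and they do not certify the missing rates of $5\%$ to $15\%$ used in the
experiments of \cite{ssb}. Secondly, we do not know the largest admissible missing
rate. Some restriction is necessary, since the example of
Proposition~\ref{prop:diverge} satisfies (\ref{eq:rate}) with $\rho=1-\mu^2<1$. The
order $1/d$ is that of the percolation threshold of a $d$-regular tree, beyond
which the oracle regressions need not be sparse \citep[compare][]{chandra}, but we
have not shown that the algorithm fails there. Corrected moment estimators such as
that of \cite{loh} attain the same entrywise rate for any fixed probability of
independent deletion. The restriction therefore belongs to the algorithm rather
than to the estimation problem.

\appendix
\section{Proof of Theorem \ref{thm:pa}}\label{app:pa}
In this section constants may depend on the data and on the starting value. We
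consider visits $t\ge2s$ only. A visit to a complete group then changes nothing.

\paragraph{Monotonicity}
Let $\hat B$ and $\hat V\succ0$ be the least squares coefficients and the residual
covariance computed at a visit $t$ to group $k$. Write $o=o_k$ and $m=m_k$. After
the E-Step we have $\calT_{m,o}=\hat B\calT_{o,o}$ and
$(R^\top\calT R)_{m,m}=n\hat V$. So $\Sigma_t$ has regression parameters
$(\hat B,\hat V)$, and the new statistic is $S_k(\Sigma_t)$. If $t_l\in(t-s,t]$
denotes the latest visit to group $l$, it follows that
\begin{equation}\label{eq:sum}
n\Sigma_t=\sum_lS_l(\Sigma_{t_l}).
\end{equation}
Let $\D_l[\Sigma'\|\Sigma]$ be the Kullback--Leibler divergence between the
conditional laws of the missing entries of group $l$ under $\Sigma'$ and $\Sigma$.
Following \cite{ssb}, put
\[
F_t=\ell(\Sigma_t)-\sum_l\D_l[\Sigma_{t_l}\|\Sigma_t].
\]
Now let $k$, $G$, $\hat B$ and $\hat V$ refer to visit $t+1$, and let
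$\mathcal F(\Sigma)=\ell(\Sigma)-\sum_{l\ne k}\D_l[\Sigma_{t_l}\|\Sigma]$. Then
$F_t\le\mathcal F(\Sigma_t)$ and $F_{t+1}=\mathcal F(\Sigma_{t+1})$. Up to a
constant, $\mathcal F$ is the observed log-likelihood of group $k$ plus the
expected complete log-likelihood of the other groups. The matrices $\Sigma_t$ and
$\Sigma_{t+1}$ share their $(o,o)$ block. With $(B,V)$ the regression parameters of
$\Sigma_t$, we obtain
\begin{equation}\label{eq:gain}
\frac{2(F_{t+1}-F_t)}{n-n_k}\ge
\mathrm{tr}(V^{-1}\hat V-I)-\log\det(V^{-1}\hat V)
+\mathrm{tr}\big(V^{-1}(B-\hat B)G_{o,o}(B-\hat B)^\top\big)\ge0 .
\end{equation}
Since $F_t\le\ell(\Sigma_t)$, which is bounded along a subsequence, $F_t$ increases
to a finite limit $\bar F$.

\paragraph{Sufficient Increase}
Let $U$ be a closed ball around $\bar\Sigma$ inside the positive definite cone. If
$\Sigma_t\in U$, then
$\sum_l\D_l[\Sigma_{t_l}\|\Sigma_t]\le\max_U\ell-F_{2s}$. Hence the stored imputed
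values are bounded, and the stored residual covariances lie in a compact set of
positive definite matrices.

For any imputed values and any positive definite residual covariance, the null
space of $\calT^l$ is $\{v:v_{m_l}=0,\ v^\top x_i=0\text{ for }i\in\calI_l\}$. So
$\sum_{l\ne k}\calT^l$, being positive definite for one such choice, is positive
definite for all of them, and uniformly so on the compact set. Thus $G\succeq cI$
in (\ref{eq:gain}), which gives
$F_{t+1}-F_t\ge c\min\{1,\|\Sigma_{t+1}-\Sigma_t\|^2\}$. For large $t$ we conclude
that
\begin{equation}\label{eq:increase}
\Sigma_t\in U\quad\Longrightarrow\quad
\|\Sigma_{t+1}-\Sigma_t\|^2\le C(F_{t+1}-F_t).
\end{equation}

\paragraph{Stationarity}
Let $b_r=\sum_{(r-1)s<t\le rs}\|\Sigma_t-\Sigma_{t-1}\|$ and $g_r=\bar F-F_{rs}$.
Call cycle $r$ \emph{inside} if $\Sigma_t\in U$ for $(r-1)s\le t\le rs$. On $U$ the
maps $S_l$ are Lipschitz and $\D_l[\Sigma'\|\Sigma]\le C\|\Sigma'-\Sigma\|^2$. By
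(\ref{eq:score}), (\ref{eq:sum}) and (\ref{eq:increase}), every late inside cycle
satisfies
\[
b_r^2\le C(g_{r-1}-g_r),\qquad\|\nabla\ell(\Sigma_{rs})\|\le Cb_r,\qquad
0\le\ell(\Sigma_{rs})-F_{rs}\le Cb_r^2 .
\]
By (\ref{eq:increase}), steps taken from $U$ tend to zero. So there is a
subsequence of inside cycles all of whose iterates tend to $\bar\Sigma$. It follows
that $\nabla\ell(\bar\Sigma)=0$ and $\ell(\bar\Sigma)=\bar F$.

\paragraph{Convergence}
We continue as in \cite{absil} and \cite{attouch}. Because $\ell$ is analytic, the
inequality of \cite{loj} provides $\vartheta\in[1/2,1)$ with
$|\ell-\ell(\bar\Sigma)|^\vartheta\le C\|\nabla\ell\|$ near $\bar\Sigma$. We may
assume that this holds on $U$. If the Hessian is nonsingular we can take
$\vartheta=1/2$. Hence $g_r^\vartheta\le Cb_r$ for late inside cycles.

If cycles $r$ and $r+1$ are inside, concavity of $g\mapsto g^{1-\vartheta}$ gives
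$b_{r+1}^2\le Cb_r(g_r^{1-\vartheta}-g_{r+1}^{1-\vartheta})$, and so
$b_{r+1}\le b_r/2+C(g_r^{1-\vartheta}-g_{r+1}^{1-\vartheta})$. Along a run
$r,\ldots,r'$ of inside cycles we get
\[
b_{r+1}+\cdots+b_{r'}\le b_r+Cg_r^{1-\vartheta}\le Cg_{r-1}^{1-\vartheta}.
\]
Start the run late in the subsequence above. It then stays within half the radius
of $U$, and by (\ref{eq:increase}) the next cycle is inside as well. So the run
never ends, the path has finite length, and $\Sigma_t\to\bar\Sigma$.

Moreover $g_r^{2\vartheta}\le C(g_{r-1}-g_r)$. For $\vartheta=1/2$ this gives
geometric decay. For $\vartheta>1/2$, either $g_r$ is eventually zero or the
increments of $g_r^{1-2\vartheta}$ are bounded below, as one sees by separating the
cases $g_r\ge g_{r-1}/2$ and $g_r<g_{r-1}/2$. Then
$g_r=O(r^{-1/(2\vartheta-1)})$. The rates follow from the last display.

Finally, suppose that the complete rows span $\R^p$. Then all working matrices for
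incomplete groups, and all $\Sigma_t$, are bounded below by some $cI$. On
$\{\Sigma\succeq cI\}$ we have $\ell(\Sigma)\le C-\frac12\log\det\Sigma$. As
$\ell(\Sigma_t)\ge F_{2s}$, the sequence is bounded and has a positive definite
limit point.\hfill$\Box$

\section{Proof of Theorem \ref{thm:main}}
From now on $C$ denotes constants which depend only on $M$. We first study one
regression, then one E-Step, and then the whole iteration.

\paragraph{The Weights}
Fix $k$ and $j\in m_k$, and drop these indices. By (\ref{eq:cond}) and
(\ref{eq:weights}),
\begin{equation}\label{eq:u}
\omega\ge1,\qquad\omega_a=1\text{ if }\beta^*_a\ne0,\qquad
\sum_au_a\le3d_{kj},\qquad|\Sigma|u\le2Mu .
\end{equation}
For the last bound, the vector $\tilde u$ before truncation satisfies
$|\Sigma|\tilde u\le2M\tilde u$, so $|\Sigma|u\le\min\{M,2M\tilde u\}$.

Let $\Gamma_{ab}=|\Sigma_{ab}|\,|\omega_a/\omega_b-1|$. Since
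$|z^\alpha-1|\le2\alpha(z^{1/2}+z^{-1/2})$ for $z>0$, this matrix is dominated
entrywise by the symmetric matrix with entries
$2\alpha|\Sigma_{ab}|(\sqrt{u_b/u_a}+\sqrt{u_a/u_b})$. For any $y$,
\[
\sum_{a,b}|\Sigma_{ab}|\sqrt{u_b/u_a}\,|y_ay_b|
\le\frac12\sum_{a,b}|\Sigma_{ab}|\Big(\frac{u_b}{u_a}y_a^2+y_b^2\Big)
\le\frac32M\|y\|_2^2 .
\]
Hence $\|\Gamma\|_{\rm op}\le6\alpha M$.

\paragraph{An Invariant Region for the Sweep}
In the next three lemmas $\lambda>0$ is arbitrary. Put
$\nu=\nu_j=\min\{d_{kj},1/\lambda\}$ and $J=\{a\in o_k:|\beta_a^*|\le\lambda\}$.
As $\sum_a\min\{|\beta_a^*|,\lambda\}\le M\nu\lambda$, we have
$|o_k\setminus J|\le M\nu$ and $\sum_{a\in J}|\beta_a^*|\le M\nu\lambda$. For
$\beta$ supported on $o_k$, write $\delta=\beta-\beta^*$ and
$v_a=\omega_a\delta_a$, and define
\[
\Phi_\lambda(\beta)=\tfrac12v^\top\Sigma v+\lambda\sum_{a\in J}\omega_a^2|\beta_a| .
\]
Then $\Phi_\lambda(\beta^*)\le M\nu\lambda^2$. Splitting the sum into $J$ and its
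complement, we also get
\begin{equation}\label{eq:norms}
\|v\|_2^2\le2M\Phi_\lambda,\qquad
\lambda\sum_a\omega_a|v_a|\le\Phi_\lambda+M\nu\lambda^2+\lambda\sqrt{M\nu}\|v\|_2
\le2\Phi_\lambda+2M^2\nu\lambda^2 .
\end{equation}
With $\kappa=1/(1+M^4)$ and $K=56M^2/\kappa^2$, define the compact convex sets
\begin{gather*}
\calB_\lambda=\{\beta:\Phi_\lambda(\beta)\le K\nu\lambda^2\},\qquad
\calB_\lambda'=\{\beta:\Phi_\lambda(\beta)\le(1+\kappa/4)K\nu\lambda^2\},\\
\calG_\lambda=\{G\succeq0:\mx{G-\Sigma}\le\eta\lambda\}.
\end{gather*}
By (\ref{eq:norms}) and $\nu\lambda\le1$, every $\beta\in\calB_\lambda'$ satisfies
\begin{equation}\label{eq:delta}
\|\delta\|_2^2\le C\nu\lambda^2\le C\lambda,\qquad\|\delta\|_1\le C\nu\lambda\le C .
\end{equation}

\begin{lemma}\label{lem:inv}
There are $L$ and $C_1$, depending only on $M$, such that the following holds for
all $\eta\le\eta_0(M)$. If $G\in\calG_\lambda$ and $\beta\in\calB_\lambda'$, then
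every vector $\beta'$ arising during the sweep from $\beta$ has
$\|e_j-\beta'\|_1\le L$, and the result $\beta^+$ satisfies
\begin{equation}\label{eq:regular}
\beta^+\in\calB_\lambda,\qquad\sum_{a:\,\beta_a^+\ne0}\omega_a^2\le C_1\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta\le1/(2+2M)$. The vector $\Sigma(e_j-\beta^*)$ vanishes on $o_k$, so
$G(e_j-\beta^*)$ is bounded by $\lambda/2$ there. Up to a constant, $f_j$ equals
\[
\tfrac12\delta^\top G\delta-\delta^\top G(e_j-\beta^*)+\lambda\|\beta\|_1 .
\]
At $\beta$ this is at most $C\lambda$, by (\ref{eq:delta}) and
$\delta^\top G\delta\le M\|\delta\|_2^2+\lambda\|\delta\|_1^2$. At $\beta'$ it is at
least $\lambda(\|\beta'\|_1-M)/2$, because $G\succeq0$. The sweep does not increase
$f_j$, and this gives $L$.

Now require also $\eta L\le\kappa/24$. Let the superscript $(a)$ refer to the moment
just after coordinate $a$ is updated. The optimality condition for that update is
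\begin{equation}\label{eq:kkt}
(\Sigma\delta^{(a)})_a+\lambda z_a=\zeta_a,\qquad z_a\in\partial|\beta_a^+|,\qquad
\zeta_a=\big((G-\Sigma)(e_j-\beta^{(a)})\big)_a ,
\end{equation}
and $|\zeta_a|\le\eta L\lambda$. Multiply (\ref{eq:kkt}) by $\omega_a$. This gives
the hypothesis of Proposition~\ref{prop:sweep} for $\Phi_\lambda$, viewed as a
function of $v$, with $A=\Sigma_{o_k,o_k}$ and
\[
g_a=\sum_b\Sigma_{ab}(\omega_a/\omega_b-1)v_b^{(a)}
+\lambda z_a1\{a\notin J\}-\omega_a\zeta_a .
\]
Let $y=|v|+|v^+|$ and $P=\Phi_\lambda(\beta)+\Phi_\lambda(\beta^+)$, so that
$\|y\|_2^2\le4MP$. Bounding the three terms of $g_a$ in turn,
\[
\calE\le24\alpha M^2P+2M\lambda\sqrt{\nu P}+\eta L(2P+4M^2\nu\lambda^2)
\le\frac\kappa4P+\frac{13M^2}\kappa\nu\lambda^2 .
\]
Here we used $24\alpha M^2\le\kappa/12$ and
$2M\lambda\sqrt{\nu P}\le\kappa P/12+12M^2\nu\lambda^2/\kappa$. The proposition now
yields
\[
\Big(1-\frac\kappa4\Big)\Phi_\lambda(\beta^+)
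\le\Big(1-\frac{3\kappa}4\Big)\Phi_\lambda(\beta)+\frac{14M^2}\kappa\nu\lambda^2
\le\Big(1-\frac\kappa2+\frac\kappa4\Big)K\nu\lambda^2 ,
\]
that is, $\beta^+\in\calB_\lambda$. If $\beta_a^+\ne0$, then $|z_a|=1$, and
(\ref{eq:kkt}) gives $\lambda\omega_a/2\le((|\Sigma|+\Gamma)y)_a$. Square, sum over
these $a$, and use $\|\,|\Sigma|+\Gamma\|_{\rm op}\le2M$ and
$\|y\|_2^2\le12MK\nu\lambda^2$.
\end{proof}

We call a vector \emph{$\lambda$-regular} if it satisfies (\ref{eq:regular}). It
then has at most $C_1\nu$ nonzero entries. A pair $(B,G)$ is $\lambda$-regular if
all vectors in $B$ are and $G\in\calG_\lambda$. We fix $\eta\le\eta_0(M)$ with
$3C_1\eta\le1/(2M)$.

\paragraph{Contraction of the Sweep}
\begin{lemma}\label{lem:contr}
Let $G,\bar G\in\calG_\lambda$. Let $\beta$ and $\bar\beta$ be $\lambda$-regular,
with $\bar\beta$ a minimizer of $f_j(\,\cdot\,;\bar G,\lambda)$, and put
$\Psi(\beta)=f_j(\beta;\bar G,\lambda)-f_j(\bar\beta;\bar G,\lambda)$. Let $\beta^+$
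be the result of a sweep from $\beta$ with the matrix $G$. Then, with
$\kappa'=1/(1+16M^4)$,
\[
\|\beta-\bar\beta\|_2^2\le4M\Psi(\beta)\le C\nu\lambda^2,\qquad
\Psi(\beta^+)\le(1-\kappa'/2)\Psi(\beta)+C\nu\mx{G-\bar G}^2 .
\]
\end{lemma}

\begin{proof}
Let $N$ be the union of the supports of $\beta$, $\beta^+$ and $\bar\beta$. Then
$|N|\le3C_1\nu\le3C_1/\lambda$, so $(\bar G-\Sigma)_{N,N}$ has absolute row sums at
most $1/(2M)$. Hence $\bar G_{N,N}$ satisfies the assumptions of
Proposition~\ref{prop:sweep} with $2M$ in place of $M$.

On $o_k$, the vector $\bar z=\bar G(e_j-\bar\beta)/\lambda$ is a subgradient of
$\|\cdot\|_1$ at $\bar\beta$. With $\Delta=\beta-\bar\beta$ we have
\[
\Psi(\beta)=\tfrac12\Delta^\top\bar G\Delta
+\lambda\sum_{a\in N}(|\beta_a|-\bar z_a\beta_a).
\]
Each term of the sum lies in $[0,2|\Delta_a|]$. Together with (\ref{eq:delta}), this
proves the first claim.

The optimality conditions of the sweep, for $a\in N$, are the hypothesis of
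Proposition~\ref{prop:sweep} for $\Psi$ as a function of $\Delta_N$, with
$g_a=-((G-\bar G)(e_j-\beta^{(a)}))_a$. By Lemma~\ref{lem:inv},
$|g_a|\le L\mx{G-\bar G}$. Therefore
\[
\calE\le C\mx{G-\bar G}\sqrt{\nu(\Psi(\beta)+\Psi(\beta^+))}
\le\frac{\kappa'}4\big(\Psi(\beta)+\Psi(\beta^+)\big)+C\nu\mx{G-\bar G}^2 .
\]
As $\Psi(\bar\beta)=0$, the second claim follows by rearranging.
\end{proof}

\paragraph{Stability of the Partial E-Step}
Put
$\Xi^k_{jj'}=\sum_{i\in\calI_k}\big(\xi_{ij}(1+|x^*_{ij'}|)+\xi_{ij'}(1+|x^*_{ij}|)\big)$.
Then $\sum_k\Xi^k_{jj'}\le2n\calL$.

\begin{lemma}\label{lem:estep}
If $(B,G)$ is $\lambda$-regular, then $|S_k(B,G)-S_k(\Sigma)|\le C\lambda\,\Xi^k$
entrywise, and $|\hat x_{ij}-x_{ij}^*|\le C\xi_{ij}\lambda$. If $(\bar B,\bar G)$ is
$\lambda$-regular too, with $\mx{G-\bar G}\le\tau$ and
$\|\beta_j-\bar\beta_j\|_2\le\sqrt{\nu_j}\,\tau$ for all $j\in m_k$, then
$|S_k(B,G)-S_k(\bar B,\bar G)|\le C\tau\,\Xi^k$.
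\end{lemma}

\begin{proof}
For the first claim put $(\bar B,\bar G)=(B_k^*,\Sigma)$ and $\tau=\lambda$. In both
cases $\Delta_j=\beta_j-\bar\beta_j$ satisfies
$\|\Delta_j\|_2\le C\sqrt{\nu_j}\,\tau$ and $\|\Delta_j\|_1\le C\nu_j\tau$, and the
sum of $\omega_a^2$ over its support is at most $Cd_{kj}$. Since
$x_{ia}^2\le2\omega_a^2+2(|x_{ia}|-\omega_a)_+^2$, the Cauchy--Schwarz inequality
gives
\[
|\hat x_{ij}-\bar x_{ij}|\le C\tau\sqrt{\nu_j\xi_{ij}}\qquad(j\in m_k).
\]
Recall that $\nu_j\le\xi_{ij}$ and $\nu_j\lambda\le1$. The first case of this
display proves the bound on $\hat x_{ij}-x^*_{ij}$. It also shows that
$|\hat x_{ij'}|$ and $|\bar x_{ij'}|$ are at most
$|x_{ij'}^*|+C\sqrt{\lambda\xi_{ij'}}$ for every $j'$. Hence
\[
|\hat x_{ij}\hat x_{ij'}-\bar x_{ij}\bar x_{ij'}|
\le C\tau\big(\xi_{ij}|x^*_{ij'}|+\xi_{ij'}|x^*_{ij}|+\sqrt{\xi_{ij}\xi_{ij'}}\big).
\]
The $(j,j')$ entry of $R^\top GR-\bar R^\top\bar G\bar R$ vanishes unless
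$j,j'\in m_k$. The columns of $R$ and $\bar R$ have $\ell_1$-norm at most $C$, so in
that case the entry is bounded by
$C\tau+C(M+\lambda)(\nu_j+\nu_{j'})\tau\le C\tau(\xi_{ij}+\xi_{ij'})$. Now sum over
$i\in\calI_k$.
\end{proof}

\paragraph{Unrolling the Bookkeeping}
Let $Q^1,\ldots,Q^s$ be statistics of the form (\ref{eq:stat}), and let
$\bar Q_k=n^{-1}\sum_lw_{kl}Q^l$. We claim that, entrywise,
\begin{equation}\label{eq:memory}
|G_k^r-\bar Q_k|\le\frac6n\sum_{(l,q)}e^{-(r-q)}\big|S_l(B_l^q,G_l^q)-Q^l\big|
+6e^{-r}\max_l\mx{\bar Q_l},
\end{equation}
where the sum is over all visits $(l,q)$ before the visit $(k,r)$.

Note that the diagonal of $S_l(0,0)$ is at most that of $Q^l$, and that a positive
semidefinite matrix has its largest absolute entry on the diagonal. Under R1 and
R2, only visits with $q\ge r-1$ contribute, with weights at most $2$. The starting
values contribute only if $r=1$, and then at most $2\mx{\bar Q_k}$. Under R3,
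subtract (\ref{eq:periodic}) from the recursion for $\calT/n$. Every full cycle
multiplies earlier contributions by $\gamma\le1/e$. Summing (\ref{eq:periodic}) over
$k$ gives $n^{-1}\sum_lQ^l=\sum_l\pi_l\bar Q_l$, so the initial difference is at most
$2\max_l\mx{\bar Q_l}$. This proves (\ref{eq:memory}).

We now prove the theorem in four steps. Fix $\theta\in[1/2,1)$ with
$\theta^{-2}\le1+\kappa'/4$. We take $c_0$ small and $C_0\ge1$ large. The constants
$C$ do not depend on these two.

\paragraph{Step 1: All Iterates Are Regular}
We show by induction over the visits that $(B_k^r,G_k^r)$ is $\lambda_r$-regular.
Apply (\ref{eq:memory}) with $Q^l=S_l(\Sigma)$, and Lemma~\ref{lem:estep} to the
earlier visits. Since $\lambda_q\le2^{r-q}\lambda_r$,
\[
\mx{G_k^r-\Sigma}\le\varepsilon+C\calL\sum_{q\le r}e^{-(r-q)}\lambda_q
+6e^{-r}(M+\varepsilon)
\le C\Big(\frac\varepsilon\lambda+\calL+\frac1{\lambda_1}\Big)\lambda_r
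\le\eta\lambda_r .
\]
By Lemma~\ref{lem:inv} it remains to check that the sweep starts in
$\calB'_{\lambda_r}$. For $r=1$ this holds because
$\Phi_{\lambda_1}(0)\le\Sigma_{jj}/2\le M$ and $\nu\lambda_1^2=\lambda_1\ge1$. For
$r>1$, lowering the penalty does not increase $\Phi_\lambda$ and does not decrease
$\nu$. As $\theta^{-2}\le1+\kappa/4$, we get
$\calB_{\lambda_{r-1}}\subset\calB'_{\lambda_r}$. This completes the induction and
proves the sparsity claim.

\paragraph{Step 2: A Stationary State Exists}
Consider all families $(B_k,G_k)_k$ with $G_k\in\calG_\lambda$ and each $\beta_{kj}$
in its set $\calB_\lambda$. They form a nonempty compact convex set. Map such a
family to
\[
\Big(B_k^+,\ \frac1n\sum_lw_{kl}S_l(B_l^+,G_l)\Big)_k,
\]
where $B_k^+$ results from a sweep with $G_k$. By Lemmas~\ref{lem:inv}
and~\ref{lem:estep}, the new vectors are $\lambda$-regular and the new matrices are
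within $\varepsilon+C\calL\lambda\le\eta\lambda$ of $\Sigma$. The map is continuous,
so Brouwer's theorem gives a fixed point $(\bar B_k,\bar G_k)_k$, and its pairs are
$\lambda$-regular. A vector which a sweep leaves unchanged satisfies the optimality
conditions of the Lasso. So the fixed point is a stationary state. The bounds in (i)
follow from (\ref{eq:delta}) and Lemma~\ref{lem:estep}.

\paragraph{Step 3: Geometric Convergence}
Let $(\bar B_k,\bar G_k)_k$ be any stationary state with $\lambda$-regular pairs, and
let $\Psi_{kj}$ be the corresponding functions from Lemma~\ref{lem:contr}. Put
$\tau_r=D\lambda\theta^{r-r_0}$ for $r\ge1$, with $D\ge1$ chosen below. We show by
induction over the visits that for $r\ge r_0$
\begin{equation}\label{eq:induction}
\mx{G_k^r-\bar G_k}\le\tau_r,\qquad\Psi_{kj}(\beta_{kj}^r)\le C_2\nu_j\tau_r^2 ,
\end{equation}
where $C_2$ does not depend on $D$. For $r=r_0$ this follows from Step~1 and
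Lemma~\ref{lem:contr}.

Let $r>r_0$. Every earlier visit $(l,q)$ satisfies
\[
|S_l(B_l^q,G_l^q)-S_l(\bar B_l,\bar G_l)|\le C\tau_q\,\Xi^l .
\]
For $q\ge r_0$ this follows from (\ref{eq:induction}) and Lemmas~\ref{lem:contr}
and~\ref{lem:estep}. For $q<r_0$, compare both terms with $S_l(\Sigma)$ and use
$\lambda\le\lambda_q\le\tau_q$. Furthermore,
$\mx{\bar G_l}\le C\lambda_1\le C\tau_1/D$. Thus (\ref{eq:memory}) gives
\[
\mx{G_k^r-\bar G_k}\le C(\calL+1/D)\,\tau_r\le\tau_r
\]
if $D$ is large and $c_0$ is small. Lemma~\ref{lem:contr} then yields
\[
\Psi_{kj}(\beta_{kj}^r)\le\big((1-\kappa'/2)\theta^{-2}C_2+C\big)\nu_j\tau_r^2
\le\big((1-\kappa'/4)C_2+C\big)\nu_j\tau_r^2 .
\]
Here $C$ is the constant of that lemma. So we may fix $C_2\ge4C/\kappa'$ first, and
$D$ and $c_0$ afterwards. This proves (\ref{eq:induction}), and with
Lemma~\ref{lem:contr} it proves (ii).

\paragraph{Step 4: Uniqueness}
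Let $G\in\calG_\lambda$. The sweep maps $\calB_\lambda$ continuously into itself, so
$f_j(\,\cdot\,;G,\lambda)$ has a $\lambda$-regular minimizer $\bar\beta$. If there
were another minimizer, then by convexity there would be one, $\beta\ne\bar\beta$,
in $\calB'_\lambda$. A sweep leaves $\beta$ unchanged, so $\beta$ is
$\lambda$-regular, and Lemma~\ref{lem:contr} gives
$\|\beta-\bar\beta\|_2^2\le4M\Psi(\beta)=0$. Hence the minimizer is unique.

It follows that every stationary state with all $\bar G_k\in\calG_\lambda$ has
$\lambda$-regular pairs. By Step~3, one and the same run of Algorithm~1 converges to
each of them. So there is only one.\hfill$\Box$

\section{Proof of Theorem \ref{thm:gauss}}
We use two standard facts \citep[Theorems 2.8.1 and 5.2.2]{vershynin}. First, if
$Y_1,\ldots,Y_n$ are independent and centered with $\E\exp(|Y_i|/b)\le2$, then
$\mathrm P(|\sum_iY_i|>nbt)\le2\exp(-cn\min\{t,t^2\})$ for an absolute constant
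$c>0$. Secondly, if $\varphi$ is $1$-Lipschitz and $x\sim\calN(0,\Sigma)$ with
$\Sigma\preceq MI$, then $\|\varphi(x)-\E\varphi(x)\|_{L^q}\le C\sqrt q$ for
$q\ge1$.

\paragraph{The Noise Level}
Let $\mathcal O_i$ consist of $m(i)$ and the observed entries of row $i$. Because
values are missing at random, $x_i^*=\E[x_i|\mathcal O_i]$, and row $i$ contributes
$Y_i=\E[x_ix_i^\top|\mathcal O_i]$ to the oracle statistic of its group. Each matrix
in the definition of $\varepsilon$ thus has the form $n^{-1}\sum_iw_i(Y_i-\Sigma)$
with $0\le w_i\le2$. In case (b) the weights are deterministic. In case (a) they
become so once we condition on all missing sets.

In both cases the matrices $Y_i-\Sigma$ are independent and centered. By Jensen's
inequality their entries satisfy the exponential moment condition with $b=C$. A
union bound over at most $np^2$ entries gives $\varepsilon\le C\sqrt{\log(np)/n}$
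with probability at least $1-1/(2np)$.

\paragraph{The Missingness Load}
As in \cite{chandra}, we look at clusters of missing variables in the graph of
$\Omega=\Sigma^{-1}$. Fix $j$ and $j'$, and let $Z_i=\xi_{ij}(1+|x_{ij'}^*|)$. These
variables are i.i.d. If $j\in m(i)$, let $A$ be the connected component of $j$ in
the subgraph induced by $m(i)$. The oracle coefficients form row $j$ of
$-\Omega_{A,A}^{-1}\Omega_{A,A^c}$. So they and the weights $\omega$ depend only on
$A$, and $d_{kj}\le2d|A|$. Hence
\[
\xi_{ij}\le\xi_A(x_i):=2d|A|+\varphi_A(x_i)^2,
\]
where $\varphi_A$ is the Euclidean distance to the box
$\prod_a[-\omega_a,\omega_a]$. By (\ref{eq:u}),
\[
\E\varphi_A(x_i)^2\le\sum_a\omega_a^{-1/\alpha}\,\E|x_{ia}|^{2+1/\alpha}
\le C\sum_au_a\le Cd|A| .
\]
Since $\varphi_A$ is $1$-Lipschitz, $\|\xi_A(x_i)\|_{L^{2q}}\le C(d|A|+q)$.

There are at most $\binom{hd}{h-1}\le(6d)^{h-1}$ connected sets of size $h$ which
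contain $j$, because a breadth-first search encodes such a set by marking $h-1$ of
$hd$ neighbor positions. Assume $\rho d\le1/12$. As $\xi_{ij}$ is a function of
$\mathcal O_i$, Jensen's inequality allows us to replace $x^*_{ij'}$ by $x_{ij'}$ in
an upper bound for $\E Z_i^q$. Then (\ref{eq:rate}) and the Cauchy--Schwarz
inequality give, for integers $q\ge1$,
\[
\E Z_i^q\le\sum_A\rho^{|A|}\,\E\big[\xi_A(x_i)^q(1+|x_{ij'}|)^q\big]
\le\rho\sum_{h\ge1}2^{1-h}\big(C(dh+q)\sqrt q\big)^q\le\rho(Cd)^q(q!)^{3/2}.
\]
Expand $(\sum_iZ_i)^q$ according to the number $h$ of distinct indices and their
multiplicities $q_1,\ldots,q_h$. There are at most $n^h/h!$ index sets and at most
$\binom qh$ choices of multiplicities. Both $q!/h!$ and $q_1!\cdots q_h!$ are at most
$q^{q-h}$. Therefore
\[
\E\Big(\sum_iZ_i\Big)^q\le(Cd)^q\sum_{h=1}^q\binom qh(n\rho)^hq^{3(q-h)/2}
\le\big(Cd(n\rho+q^{3/2})\big)^q .
\]
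Take $q=\lceil4\log(np)\rceil$. By Markov's inequality and a union bound over
$(j,j')$,
\[
\calL\le Cd\Big(\rho+\frac{\log^{3/2}(np)}n\Big)
\]
with probability at least $1-1/(2np)$. Under the assumptions of the theorem the
right side is at most $c_0$, and Theorem~\ref{thm:main} applies.\hfill$\Box$

\end{document}
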